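\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\Tmin}{\underline T}
\newcommand{\Tmax}{\overline T}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\polylog}{\operatorname{polylog}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

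\title{Minimax Rates for Two-Stage Score Estimation\\ in Group-Specific Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
How many target observations are needed to adapt a pooled diffusion model to one group?
Yang and Madrid Padilla (2026) model the offset between the group and pooled scores as a hierarchical composition.
They learn it from $n_\ell$ observations at the rate $n_\ell^{-2\lambda/(2\lambda+1)}$, where $\lambda$ is the least smoothness-to-arity ratio of a constituent.
We show that this exponent is never optimal.
Under their assumptions, the same procedure with a polynomially smaller offset network replaces $\lambda$ by $1/k+\max\{\lambda,2q/k\}$.
Here $q$ is the least constituent smoothness, and each offset coordinate involves at most $k\le d$ spatial variables.
We also prove minimax lower bounds.
Up to logarithms, they determine the rate for depth-one models.
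If the composition need only hold up to a polynomially small error, they also determine it for deep models with large $k$ or with Lipschitz constituents.
The faster rate carries over to total variation.
\end{abstract}

\section{Introduction}

Diffusion models generate samples by reversing a noising process, and their accuracy is governed by the time-integrated error of a learned score \citep{ho2020,song2021}.
Suppose the distribution of interest is a small group $\ell$ within a large population in $\R^d$.
One can then learn the pooled score $s_t$ from $n$ observations and spend the $n_\ell$ group observations on the offset $\Delta=s_{t,\ell}-s_t$.

\citet{ymp2026} give a statistical theory of this procedure.
They assume that the pooled density has Besov smoothness $s_0$ and that the offset is a composition, in $(x,t)$, of constituents with smoothness $q$ and arity $K$.
Their main result, Theorem~2 of that paper, bounds the integrated score risk by
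\begin{equation}
\widetilde O\bigl(n^{-\alpha_0}+n_\ell^{-\alpha_\Delta}\bigr),\qquad
\alpha_0=\frac{2s_0}{2s_0+d},\quad
\alpha_\Delta=\frac{2\lambda}{2\lambda+1},\quad
\lambda=\min\frac qK .
\label{eq:old}
\end{equation}
They leave lower bounds as an open problem.
The exponent $\alpha_\Delta$ is the familiar one from compositional regression \citep{sh2020,kl2021}, so one might expect it to be sharp.
An offset, however, is not an arbitrary regression function.
Noise smooths it quickly, and its fine structure survives only during a short initial period.

We use this fact to improve offset approximation in Theorem~\ref{thm:approx} and the risk bound in Theorem~\ref{thm:main}.
Theorem~\ref{thm:lower} gives lower bounds, and Corollaries~\ref{cor:minimax} and~\ref{cor:tv} state the resulting minimax and distributional rates.
Our contributions are as follows.
\begin{itemize}[leftmargin=1.5em]
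\item \textbf{A faster offset rate under the same assumptions.}
We replace $\lambda$ in \eqref{eq:old} by
\[
\theta=\frac1k+\max\Bigl\{\lambda,\frac{2q_{\min}}k\Bigr\}\ \ge\ \lambda+\frac1d ,
\]
where $k$ bounds the number of spatial variables in an offset coordinate.
The choice $k=d$ is always allowed.
Only the size of the offset network changes.
In the rough-density example of \citet{ymp2026}, the offset exponent rises from $4/7$ to $5/6$.

\item \textbf{Minimax rates for exact compositions.}
The new rate is optimal up to logarithms whenever a least smooth constituent has arity at least $k+1$.
In particular, we determine the minimax exponents of the depth-one classes.
These contain both examples in which \citet{ymp2026} verify their offset assumption.

\item \textbf{Minimax rates for deep compositions.}
Suppose the offset may differ from a composition by $n^{-A}$, for an arbitrarily large fixed $A$.
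For every constituent set with an arity of at least two, the value $\theta=\lambda+1/k$ is then optimal once $k$ and the depth are large enough.
For Lipschitz constituents, $\theta$ is optimal at large depth for every $k$.
\end{itemize}

\section{Related work}

\paragraph{Nonparametric transfer learning.}
\citet{caipu2024} find minimax rates for regression when the source and target functions differ by a simple term.
\citet{ren2026} bound the error of a pooled-plus-offset ReLU estimator in grouped regression.
\citet{ymp2026}, the closest work to ours, carry that scheme over to diffusion scores.
We use their estimator, oracle inequality, pooled-stage bound and total-variation decomposition.
The offset approximation theorem and the lower bounds are what we add.

\paragraph{Transfer and guidance in diffusion models.}
\citet{ouyang2024} adapt a pretrained score through the gradient of a log density ratio.
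\citet{xie2026} estimate that gradient by Sobolev-penalized classification.
For an $s$-smooth log ratio without noising, they obtain an upper bound $\widetilde O(n^{-(s-1)/(d+2s-2)})$ and a lower bound $n^{-2(s-1)/(d+2s)}$.
They also treat diffusions with a fixed positive cutoff.
Our loss is integrated down to a vanishing cutoff, which leads to different exponents.

\paragraph{Statistical theory for diffusion models.}
Splitting time and using noise-induced smoothness after the split is an idea of \citet[Lemma~3.6]{oko2023}.
The effective complexity $t^{-d/2}$ at time $t$ also appears in \citet{zhang2024}, \citet{fulee2025} and \citet{mu2026}; see further the preprint \citet{analytic2026}.
\citet{dou2024} give sharp score-estimation rates for a single H\"older density.
We claim no novelty for late-time smoothing itself.
We prove the version needed here, which concerns dense networks and counts only the variables entering a difference of two scores.
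Our extrapolation in time is Richardson's device.
It reflects the classical exchange of one time derivative for two space derivatives under heat flow.

\paragraph{Networks and superpositions.}
The network lemma in Appendix~\ref{app:networks} assembles known tools: approximate multiplication \citep{yarotsky2017}, interlaced subgrids \citep{yz2020}, and table lookup at square-root width \citep{kl2021,lu2021}.
The deep lower bound borrows digit interleaving from the Kolmogorov superposition literature \citep{kolmogorov1957,sh2021} and smooth staircases from \citet{whitney1935}.
We combine these with heat wave packets and a finite-difference cancellation.

\section{Methodology}

We adopt the setting of \citet{ymp2026} and change only the size of the Stage~2 class.

\subsection{Grouped data and diffusion scores}

The pooled density $p_0$ is a mixture of group densities, among them the target $p_{0,\ell}$ with prevalence $\pi_\ell$.
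We observe $n\ge2$ i.i.d.\ points from $p_0$ and, independently, $n_\ell\le n$ i.i.d.\ points from $p_{0,\ell}$.
The forward process is $\mathrm dX_t=-\beta_tX_t\dd t+\sqrt{2\beta_t}\dd B_t$, so that
\[
X_t\mid X_0\sim N(m_tX_0,\sigma_t^2I_d),\qquad m_t=e^{-\int_0^t\beta_u\dd u},\qquad \sigma_t^2=1-m_t^2 .
\]
The schedule satisfies $0<\underline\beta\le\beta_t\le\overline\beta$, and a single constant bounds its derivatives of all orders.
This is Assumption~2.5 of \citet{oko2023}, which \citet{ymp2026} also impose.
The noised densities are $p_t$ and $p_{t,\ell}$, with scores $s_t$ and $s_{t,\ell}$.
The offset is $\Delta(x,t)=s_{t,\ell}(x)-s_t(x)$, with coordinates $\Delta^{(j)}$.
The learning interval obeys
\begin{equation}
n^{-\kappa_0}\le\Tmin\le C,\qquad \Tmax\asymp\log n,\qquad \Tmax-\Tmin\ge c_0>0,
\label{eq:window}
\end{equation}
and the risk of a vector field $f$ is
\[
\calR_\ell(f)=\int_{\Tmin}^{\Tmax}\!\int\|f(x,t)-s_{t,\ell}(x)\|_2^2\,p_{t,\ell}(x)\dd x\dd t .
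\]
We set $Q_n=[-R_n,R_n]^d\times[\Tmin,\Tmax]$, where $R_n=1+C_R\sqrt{\log n}$ and $C_R^2\ge4\kappa_0+2$.

\subsection{Two-stage offset estimation}

For a sample $Y_1,\dots,Y_{n'}$ and $Z\sim N(0,I_d)$, the denoising loss is
\[
\frac1{n'}\sum_{i=1}^{n'}\int_{\Tmin}^{\Tmax}\E_Z\bigl\|f(m_tY_i+\sigma_tZ,t)+Z/\sigma_t\bigr\|_2^2\dd t .
\]
Stage~1 minimizes this loss on the pooled sample, over the sparse ReLU class of \citet[Proposition~6]{ymp2026}, and returns $\widehat s$.
Let $\Pi$ project values at time $t$ onto the centered ball of radius $\sqrt{2(a+2)d\log n}/\sigma_t$, for a fixed $a>0$.
Stage~2 minimizes the loss of $\Pi(\widehat s+g)$ on the target sample over $g\in\calG$ and returns $\widehat s_\ell=\Pi(\widehat s+\widehat g)$.

For a large constant $C_G$, put $\bar H=\log^{C_G}(en)$.
The class $\calG(N)$ consists of dense ReLU networks with depth $\lceil C_G\log^2(en)\rceil$, width $\lceil\bar H\sqrt N\rceil$ and coefficients bounded by $n^{C_G}$.
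Inputs are clamped to $Q_n$ and outputs to $[-\bar H,\bar H]^d$.
These networks have $\widetilde O(N)$ parameters.
\citet{ymp2026} use dense networks of logarithmic depth with $N\asymp n_\ell^{1/(2\lambda+1)}$.
We will take $N\asymp n_\ell^{1/(2\theta+1)}$.

\section{Theory}

We state the model and the known error decomposition first.
We then give the improved upper bound, the lower bounds, and the consequence for generation.
Condition~\eqref{eq:window} is in force throughout.
Constants $c,C$ and the polynomials $\polylog$ depend only on fixed model parameters, and $\widetilde O$ hides factors $\polylog(n)$.

\subsection{Structural assumptions and error decomposition}

For $q=u+\alpha$ with integer $u\ge0$ and $\alpha\in(0,1]$, we write $C^q$ for the H\"older space $C^{u,\alpha}$.

\begin{definition}[Hierarchical composition]
Let $\calP$ be a finite set of pairs $(q,K)\in(0,\infty)\times\mathbb N$.
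The class $\calH(0,\calP)$ contains the coordinate projections of $(x,t)\in\R^{d+1}$.
For $M\ge1$, the class $\calH(M,\calP)$ contains all functions $g(h_1,\dots,h_K)$ with $(q,K)\in\calP$ and $h_i\in\calH(M_i,\calP)$, $M_i<M$.
The constituent $g:\R^K\to\R$ must have Lipschitz constant and $C^q$ norm at most a fixed $C_H$.
\end{definition}

A bounded Lipschitz function is $C^1$ in this convention.
After doubling $C_H$, any $q<1$ can therefore be raised to $1$, which only increases the exponents.
We assume $q\ge1$ from now on.

\begin{assumption}[Offset composition with tolerance $\eta$]
\label{as:offset}
There are a number $1\le a_n\le C\log^C(en)$ and functions $h_1,\dots,h_d$ such that
\[
\sup_{Q_n}|\Delta^{(j)}-a_nh_j|\le\eta\le1,\qquad j=1,\dots,d .
\]
Each $h_j$ is zero or lies in $\calH(M_j,\calP_j)$.
Apart from time, it depends on at most $k_j\in\{1,\dots,d\}$ variables.
The parameters $M_j,\calP_j,k_j$ are fixed.
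\end{assumption}

Assumption~2 of \citet{ymp2026} is the case $\eta=0$, $k_j=d$.
The estimator does not need to know which variables enter $h_j$.
The next condition is their Assumption~3.

\begin{assumption}[Pooled Besov model and overlap]
\label{as:pooled}
The density $p_0$ is supported on $[-1,1]^d$ and lies between $1/C_0$ and $C_0$ there.
It belongs to a fixed ball of $B^{s_0}_{p^*,q^*}([-1,1]^d)$ with $s_0>d(1/p^*-1/2)_+$.
Its derivatives of all orders are uniformly bounded on the shrinking boundary collar of \citet[Assumption~2.6]{oko2023}.
Finally, $p_{0,\ell}\le\bar\kappa p_0$ for a fixed $\bar\kappa$.
\end{assumption}

The approximation error of an offset class is
\[
\mathsf A(\calG)=\inf_{g\in\calG}\int_{\Tmin}^{\Tmax}\!\int\|g-\Delta\|_2^2\,p_{t,\ell}\dd x\dd t .
\]

\begin{proposition}[Yang and Madrid Padilla, 2026, Theorem~1 and Proposition~6]
\label{prop:oracle}
Let Assumption~\ref{as:pooled} hold.
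Suppose that, for $0<\epsilon\le1$, the class $\calG$ has a supremum-norm $\epsilon$-net of log-cardinality at most $V\log(A_0/\epsilon)$, where $A_0\ge e$.
Then for $0<\delta\le1/2$, with probability at least $1-2\delta$,
\[
\calR_\ell(\widehat s_\ell)\le C\,\mathsf A(\calG)+\polylog(n/\delta)\Bigl[\bar\kappa n^{-\alpha_0}+\frac{1+V\log A_0}{n_\ell}\Bigr].
\]
\end{proposition}

\subsection{Convergence rates and gains from pooling}

Let $\lambda_j$ and $q_j$ be the minima of $q/K$ and of $q$ over $\calP_j$.
Omitting coordinates that are specified to be zero, define
\begin{equation}
\theta=\min_j\Bigl[\frac1{k_j}+\max\Bigl\{\lambda_j,\frac{2q_j}{k_j}\Bigr\}\Bigr],
\qquad \alpha_\star=\frac{2\theta}{2\theta+1}.
\label{eq:theta}
\end{equation}
Since $\lambda=\min_j\lambda_j$, we always have $\theta\ge\lambda+1/d$ and hence $\alpha_\star>\alpha_\Delta$.

\begin{theorem}[Approximation of the score offset]
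\label{thm:approx}
Suppose that Assumption~\ref{as:offset} holds, that $p_0$ is supported in $[-1,1]^d$, and that $p_{0,\ell}\le\bar\kappa p_0$.
If $C_G$ is large enough, then for $1\le N\le n$,
\[
\mathsf A(\calG(N))\le\polylog(n)\,\bigl(N^{-2\theta}+\eta^2+n^{-1}\bigr).
\]
\end{theorem}

\noindent\emph{Proof idea.}
Fix a coordinate, drop the index $j$, and split time at $T\asymp N^{-2/k}$.
After $T$, the offset is analytic at spatial scale $\sqrt T$ wherever the target has appreciable mass.
Hence $\widetilde O(T^{-k/2})=\widetilde O(N)$ parameters reproduce it almost exactly.
Before $T$, there are two options.
Approximating the constituents gives error $N^{-\lambda}$, and extrapolating the late-time network backwards gives error $T^q$.
Either error is incurred only for a time of order $T$, so the total is
\[
T\min\{N^{-2\lambda},T^{2q}\}\asymp N^{-2\theta}.
\]
Appendices~\ref{app:networks} and~\ref{app:upper} give the construction.

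\begin{theorem}[Improved rate for two-stage score estimation]
\label{thm:main}
Let Assumptions~\ref{as:offset} and~\ref{as:pooled} hold with $0\le\eta\le n_\ell^{-1/2}$.
Take $\calG=\calG(N)$ with $N=\lceil n_\ell^{1/(2\theta+1)}\rceil$.
For $0<\delta\le1/2$, with probability at least $1-2\delta$,
\begin{equation}
\calR_\ell(\widehat s_\ell)\le\polylog(n/\delta)\,\bigl[\bar\kappa n^{-2s_0/(2s_0+d)}+n_\ell^{-2\theta/(2\theta+1)}\bigr].
\label{eq:main}
\end{equation}
\end{theorem}

\noindent\emph{Proof idea.}
The estimation cost in Proposition~\ref{prop:oracle} is $\widetilde O(N/n_\ell)$.
We balance it against Theorem~\ref{thm:approx}.

\medskip\noindent\emph{Positive transfer.}
Let $n_\ell\asymp n^\rho$.
Bound \eqref{eq:main} is polynomially smaller than \eqref{eq:old} whenever the offset term dominates the latter, that is, when $\rho\alpha_\Delta<\alpha_0$.
Otherwise the pooled term dominates, and Theorem~\ref{thm:lower} shows that it cannot be improved.
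For a target of smoothness $s_\ell$, separate fitting has the benchmark rate $n_\ell^{-2s_\ell/(2s_\ell+d)}$.
Our offset term beats it as soon as $\theta>s_\ell/d$, while \eqref{eq:old} requires $\lambda>s_\ell/d$.

\begin{example}[A smooth density ratio on one block]
In Example~1 of \citet{ymp2026}, the groups differ by a $C^r$ density ratio, $r>3$, on a block of $k$ coordinates.
They show that the offset has depth one with $(q,K)=((r-1)/2,k+1)$.
Then $\theta=r/k$, and the offset term improves from
\[
n_\ell^{-(r-1)/(r+k)}\qquad\text{to}\qquad n_\ell^{-2r/(2r+k)} .
\]
The latter is the classical rate for a $C^r$ function of $k$ variables.
Their rough-density example (Proposition~7) has $(q,K)=(2,3)$ and $d=2$, so $n_\ell^{-4/7}$ becomes $n_\ell^{-5/6}$.
\end{example}

\subsection{Minimax lower bounds}

Let $\mathcal M$ be the set of pairs $(p_0,p_{0,\ell})$ satisfying both assumptions with $\calP_j=\calP$, $M_j=M\ge1$ and $k_j=k$.
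We take $\bar\kappa\ge3/2$, and we take $C_H$, $C_0$, the Besov radius and the collar bound to be sufficiently large constants.
The minimax risk is
\[
\mathfrak R=\inf\Bigl\{r:\ \inf_{\widehat f}\sup_{\mathcal M}\Pp\bigl(\calR_\ell(\widehat f)>r\bigr)\le\tfrac14\Bigr\},
\]
where $\widehat f$ ranges over all estimators based on the two samples.
A large cutoff would hide fine structure from the loss, so we consider $\Tmin\le n^{-2}$.

\begin{theorem}[Lower bounds for diffusion transfer]
\label{thm:lower}
Let $\Tmin\le n^{-2}$, fix $A\ge1$, and let $n_\ell$ exceed a sufficiently large constant.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every $\eta\ge0$, we have $\mathfrak R\ge c\,n^{-\alpha_0}$.
\item If $(q,K)\in\calP$ and $K\ge k+1$, then $\mathfrak R\ge c\,n_\ell^{-(4q+2)/(4q+2+k)}$ for every $\eta\ge0$.
\item Let $(q,K)$ and $(q',K')$ be pairs in $\calP$, possibly equal, with $K'\ge2$.
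If $M\ge2k+2$ and $\eta\ge n^{-A}$, then
\[
\mathfrak R\ge\frac{n_\ell^{-2\vartheta/(2\vartheta+1)}}{\polylog(n)},\qquad
\vartheta=\frac1k+\max\Bigl\{\frac qK,\frac{2qq'}k\Bigr\}.
\]
\end{enumerate}
Parts (ii) and (iii) hold even if $p_0$ is known.
\end{theorem}

\noindent\emph{Proof idea.}
We perturb the uniform density on $N$ disjoint cells and apply Fano's inequality.
The work lies in showing that the resulting offsets belong to the model.
For (ii), derivative bounds suffice.
For (iii), a constituent with only $K$ inputs must control $N$ cells spread over $k$ dimensions.
Smooth staircases send each cell to its own address in $\R^K$, where a $C^q$ function stores one bit at amplitude about $N^{-q/K}$.
A $k$-fold finite difference turns this bit into a wave packet and cancels all values between cells.
The packet has width about $N^{-1/k}$, so the density changes by about $N^{-q/K-1/k}$.
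Appendices~\ref{app:lower} and~\ref{app:deep} contain the proofs.

\begin{corollary}[Minimax rates]
\label{cor:minimax}
In the setting of Theorem~\ref{thm:lower}, let $\eta\le n_\ell^{-1/2}$ and let $\calP$ contain a pair $(q',K')$ with $K'\ge2$.
Then $\mathfrak R$ equals $n^{-\alpha_0}+n_\ell^{-\alpha_\star}$ up to factors $\polylog(n)$ in each of the following cases:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item some pair of least smoothness has $K\ge k+1$;
\item $M\ge2k+2$, $\eta\ge n^{-A}$, and $k\ge2q'K$ for a pair $(q,K)$ minimizing $q/K$;
\item $M\ge2k+2$, $\eta\ge n^{-A}$, and every pair has $q=1$.
\end{enumerate}
For the exact depth-one class $(M=1,\ \eta=0,\ k=d)$, the same conclusion holds with $\theta$ replaced by
\[
\min_{(q,K)\in\calP,\ K\ge2}\ \frac{2q+1}{\min\{K-1,d\}} .
\]
\end{corollary}

Table~\ref{tab:rates} summarizes the results for a single constituent type.

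\begin{table}[htbp]
\centering\small
\caption{The value of $\theta$ for $\calP=\{(q,K)\}$ with $K\ge2$.
Bound \eqref{eq:old} has $q/K$ in place of $\theta$ in every row.
``Deep'' means $M\ge2k+2$ and $\eta\ge n^{-A}$.}
\label{tab:rates}
\medskip
\begin{tabular}{lll}
\toprule
Range of $k$ & $\theta$ & Matching lower bound\\
\midrule
$k<K$ & $(2q+1)/k$ & every depth, including $\eta=0$\\
$K\le k<2K$ & $(2q+1)/k$ & deep, if $q=1$\\
$2K\le k<2qK$ & $q/K+1/k$ & not proved (the range is empty if $q=1$)\\
$k\ge2qK$ & $q/K+1/k$ & deep\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Accuracy of the generated distribution}

Let $\widehat P_\ell$ be the law at time $\Tmax-\Tmin$ of
\[
\mathrm dY_u=\beta_{\Tmax-u}\{Y_u+2\widehat s_\ell(Y_u,\Tmax-u)\}\dd u+\sqrt{2\beta_{\Tmax-u}}\dd B_u,\qquad Y_0\sim N(0,I_d).
\]

\begin{corollary}[Distributional rate]
\label{cor:tv}
Assume the conditions of Theorem~\ref{thm:main} and $\sqrt{\Tmin}+e^{-\underline\beta\Tmax}\le Cn^{-1/2}$.
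Suppose that $p_{0,\ell}$ has $BV(\R^d)$ norm at most a large fixed constant.
With probability at least $1-2\delta$,
\[
\TV(P_{0,\ell},\widehat P_\ell)\le\polylog(n/\delta)\,\bigl[n^{-s_0/(2s_0+d)}+n_\ell^{-\theta/(2\theta+1)}\bigr].
\]
If $s_0\ge1$, this rate is minimax optimal up to logarithms in each case of Corollary~\ref{cor:minimax}.
\end{corollary}

\noindent\emph{Proof idea.}
We insert \eqref{eq:main} into the known bound on generation error.
For the converse, the densities used in Theorem~\ref{thm:lower} are also separated in $L^1$.
Appendix~\ref{app:corollaries} proves both corollaries.

\section{Conclusion}

Under the integrated score risk, a compositional offset can be learned faster than the compositional regression rate.
The composition matters only during a short initial period, and a smaller network exploits this.
The resulting rate is optimal for depth-one models and, allowing a small tolerance, for a wide range of deep ones.

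\paragraph{Limitations.}
We do not determine the minimax exponent for every hierarchy.
For one constituent type with $q>1$, the bounds for deep models do not meet when $K\le k<2qK$.
The deep lower bound uses a positive tolerance, and we do not prove it for $\eta=0$.
The upper bound has neither restriction.
It concerns exact empirical minimizers with $N$ tuned to $\theta$.
We have not optimized logarithmic factors or run experiments.

\begin{thebibliography}{99}\small
\bibitem[arXiv:2612.10145(2026)]{analytic2026} Local analyticity and optimal statistical rates for diffusion models. arXiv:2612.10145, 2026.
\bibitem[Cai and Pu(2024)]{caipu2024} T.~T. Cai and H.~Pu. Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272, 2024.
\bibitem[Dou et~al.(2024)]{dou2024} Z.~Dou, S.~Kotekal, Z.~Xu, and H.~H. Zhou. From optimal score matching to optimal sampling. arXiv:2409.07032, 2024.
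\bibitem[Fu and Lee(2025)]{fulee2025} G.~Fu and W.~S. Lee. Approximation and generalization abilities of score-based neural network generative models for sub-Gaussian distributions. In \emph{NeurIPS}, 2025.
\bibitem[Ho et~al.(2020)]{ho2020} J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models. In \emph{NeurIPS}, 2020.
\bibitem[Kohler and Langer(2021)]{kl2021} M.~Kohler and S.~Langer. On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.}, 49:2231--2249, 2021.
\bibitem[Kolmogorov(1957)]{kolmogorov1957} A.~N. Kolmogorov. On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR}, 114:953--956, 1957.
\bibitem[Lu et~al.(2021)]{lu2021} J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 53:5465--5506, 2021.
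\bibitem[Lyu(2009)]{lyu2009} S.~Lyu. Interpretation and generalization of score matching. In \emph{UAI}, 2009.
\bibitem[Mu et~al.(2026)]{mu2026} X.~Mu, Z.~Shang, Z.~Zhou, C.~Zhou, Q.~Meng, G.~Yan, and Z.~Ma. Score approximation for diffusion models on arbitrary low-dimensional structures. arXiv:2606.19894, 2026.
\bibitem[Oko et~al.(2023)]{oko2023} K.~Oko, S.~Akiyama, and T.~Suzuki. Diffusion models are minimax optimal distribution estimators. In \emph{ICML}, 2023.
\bibitem[Ouyang et~al.(2024)]{ouyang2024} Y.~Ouyang, L.~Xie, H.~Zha, and G.~Cheng. Transfer learning for diffusion models. In \emph{NeurIPS}, 2024.
\bibitem[Ren et~al.(2026)]{ren2026} J.~Ren, C.~M. Madrid Padilla, Y.~Chen, and O.~H. Madrid Padilla. Transfer learning in nonparametric regression with deep ReLU networks. arXiv:2608.20255, 2026.
\bibitem[Schmidt-Hieber(2020)]{sh2020} J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48:1875--1897, 2020.
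\bibitem[Schmidt-Hieber(2021)]{sh2021} J.~Schmidt-Hieber. The Kolmogorov--Arnold representation theorem revisited. \emph{Neural Networks}, 137:119--126, 2021.
\bibitem[Song et~al.(2021)]{song2021} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. In \emph{ICLR}, 2021.
\bibitem[Stein(1970)]{stein1970} E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem[Tsybakov(2009)]{tsybakov2009} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Whitney(1935)]{whitney1935} H.~Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.}, 1:514--517, 1935.
\bibitem[Xie et~al.(2026)]{xie2026} C.~Xie, J.~Blanchet, and R.~Xu. Sobolev regularized score difference estimation in diffusion models. In \emph{ICML}, 2026. arXiv:2608.18237.
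\bibitem[Yang and Madrid Padilla(2026)]{ymp2026} H.~Yang and O.~H. Madrid Padilla. Two-stage score estimation for group-specific diffusion models. arXiv:2610.20979, 2026.
\bibitem[Yarotsky(2017)]{yarotsky2017} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.
\bibitem[Yarotsky and Zhevnerchuk(2020)]{yz2020} D.~Yarotsky and A.~Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. In \emph{NeurIPS}, 2020.
\bibitem[Zhang et~al.(2024)]{zhang2024} K.~Zhang, C.~H. Yin, F.~Liang, and J.~Liu. Minimax optimality of score-based diffusion models: beyond the density lower bound assumptions. In \emph{ICML}, 2024.
\end{thebibliography}

\appendix

\section{Notation and elementary bounds}

We write $[k]=\{1,\dots,k\}$ and $v_t=\sigma_t^2/m_t^2$.
The operator $P_v$ is convolution with the $N(0,vI)$ density $\varphi_v$.
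The schedule bounds give $\sigma_t^2\asymp t\wedge1$.
Each score has the form $(m_t\E[X_0\mid X_t=x]-x)/\sigma_t^2$ with $X_0\in[-1,1]^d$, so
\begin{equation}
|\Delta^{(j)}(x,t)|\le2m_t/\sigma_t^2 .
\label{eq:crude}
\end{equation}

Let $f$ be smooth on $\R^D$ or on an open half-space, and let $\Xi\ge1$. Then
\begin{equation}
\|\partial^\gamma f\|_\infty\le B\,\Xi^{|\gamma|}\ \text{ for }|\gamma|\le\lceil q\rceil
\quad\Longrightarrow\quad \|f\|_{C^q}\le CB\,\Xi^q .
\label{eq:interp}
\end{equation}
To see this, apply the mean value theorem to increments shorter than $1/\Xi$ and the supremum bound to longer ones.
A function on a half-space extends to $\R^D$ with the same bound up to a constant \citep[Chapter~VI]{stein1970}.
For $q\ge1$, the $C^q$ norm also controls the Lipschitz constant.

\section{Dense networks for local polynomials}
\label{app:networks}

We say that a network has \emph{budget} $N$ if its depth is $O(\log^2n)$, its width is at most $\sqrt N\polylog(n)$, and its coefficients are $n^{O(1)}$.
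A budget of $N\polylog(n)$ is thus the same as a budget of $N$.
The budget is preserved by composing a bounded number of such networks or by running $\polylog(n)$ of them in parallel.
We choose $C_G$ so that the final network, padded with identity channels, fits the architecture of $\calG(N)$.

Two numbers in $[-1,1]$ can be multiplied to accuracy $\epsilon$ with $O(\log(1/\epsilon))$ units and bounded coefficients \citep[Proposition~3]{yarotsky2017}.
Arrange such networks in a binary tree and clip each intermediate result to $[-1,1]$, so that the errors add.
This computes a product of $O(\log n)$ numbers in $[-1,1]$ with budget $1$, to any fixed inverse-polynomial accuracy in $n$.

Consider a box in $\R^D$, with $D$ fixed, carrying a regular grid of $N\le n^{O(1)}$ nodes.
Let $\bar x$ denote grid coordinates, in which the nodes $y$ are the integer points of the box.
We assume that the affine map $x\mapsto\bar x$ has coefficients $n^{O(1)}$.
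The functions $w_y(x)=\prod_i(1-|\bar x_i-y_i|)_+$ form a partition of unity on the box.

\begin{lemma}[Gluing local polynomials]
\label{lem:glue}
Let $\mathsf p_y(x)=\sum_{|\gamma|\le J}c_{y,\gamma}(\bar x-y)^\gamma$, where $J=O(\log n)$ and $|c_{y,\gamma}|\le\bar c=n^{O(1)}$.
Some network with budget $N$ is within $n^{-2}$ of $\sum_yw_y\mathsf p_y$ on the box.
\end{lemma}

\begin{proof}
\emph{Lookup.}
Number the nodes by an affine function $i=i(y)\in\{0,\dots,N-1\}$, and put $W=\lceil\sqrt N\rceil$.
The quotient and remainder of $i$ modulo $W$ are
\[
a=\sum_{l=1}^W\{(i-lW+1)_+-(i-lW)_+\},\qquad b=i-aW .
\]
Let $e_l(a)=(1-|a-l|)_+$.
Every table $(c_{ll'})_{0\le l,l'<W}$ bounded by $\bar c$ satisfies
\[
c_{ab}=\sum_{l'}\Bigl(\sum_lc_{ll'}e_l(a)+2\bar c\,e_{l'}(b)-\bar c\Bigr)_+-\bar c .
\]
For each $\gamma$, a network of bounded depth and width $O(W)$ therefore maps every node $y$ exactly to $c_{y,\gamma}/\bar c$.
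We clip its output to $[-1,1]$.

\emph{Locating the node.}
Let $\tau$ be the $4$-periodic function with $\tau(s)=s$ on $[-1,1]$ and $\tau(s)=2-s$ on $[1,3]$.
On an interval of length $n^{O(1)}$ it is a rescaled $O(\log n)$-fold iterate of the tent map, so it has budget $1$.
Fix $r\in\{0,1,2,3\}^D$.
The product $\prod_i\tau(\bar x_i-r_i+1)_+$ is nonzero exactly when some node $y\equiv r\pmod4$ has $w_y(x)>0$.
That node is then unique, the product equals $w_y(x)$, and $\tau(\bar x_i-r_i)=\bar x_i-y_i$.

Feed $(\bar x_i-\tau(\bar x_i-r_i))_i$ to the lookup network for $\gamma$, and multiply its output by
\[
\prod_i\tau(\bar x_i-r_i+1)_+\ \prod_i\tau(\bar x_i-r_i)^{\gamma_i}.
\]
If such a node exists, the exact result is $w_y(x)c_{y,\gamma}(\bar x-y)^\gamma/\bar c$.
Otherwise it is zero, whatever the lookup returns.
There are $O(\log n)$ factors, all in $[-1,1]$, and $\polylog(n)$ pairs $(r,\gamma)$.
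Approximate the products, sum them, and multiply by $\bar c$.
\end{proof}

We also need the standard compositional rate \citep{sh2020,kl2021} for this architecture.

\begin{lemma}[Approximation of compositions]
\label{lem:comp}
For $h\in\calH(M_j,\calP_j)$ and $N\le n$, some network with budget $N$ is within $\polylog(n)(N^{-\lambda_j}+n^{-2})$ of $h$ on $Q_n$.
\end{lemma}

\begin{proof}
Projections are represented exactly.
All inputs to constituents lie in $[-R,R]$, where $R=\max\{R_n,\Tmax,C_H\}$.
For a constituent of type $(q,K)$, apply Lemma~\ref{lem:glue} on $[-R,R]^K$ with $\lceil N^{1/K}\rceil$ cells per axis and Taylor polynomials of degree $\lceil q\rceil-1$.
The error is at most $CR^qN^{-q/K}+n^{-2}$.
Clip each approximant to $[-C_H,C_H]$ and compose them.
The true constituents are Lipschitz and bounded in number, so the errors add up to a constant factor.
\end{proof}

\section{Proof of the improved upper bound}
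\label{app:upper}

We first approximate the offset at late times and then extend the approximation down to $\Tmin$.
For a density $p$ on $[-1,1]^d$, put
\[
Z_p(x,t)=\int e^{-E(u)}p(u)\dd u,\qquad E(u)=\frac{\sum_i(x_i-m_tu_i)^2}{2\sigma_t^2}.
\]
The noised density is $(2\pi\sigma_t^2)^{-d/2}Z_p$, and its score is $\nabla_x\log Z_p$.

\subsection{Late times}

\begin{lemma}[Holomorphic extension of the score]
\label{lem:holo}
Suppose that $\Lambda\ge1$ and $Z_p(x,t)\ge e^{-\Lambda}$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The score extends holomorphically to the polydisc $|x_i'-x_i|<c\sigma_t/\Lambda$, $|t'-t|<c\sigma_t^2/\Lambda$.
Its coordinates are bounded there by $C\Lambda/\sigma_t$.
\item For every real $t'\ge t$, we have $Z_p(x,t')\ge e^{-2\Lambda-d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Primes denote values at the new point.

(a) By the derivative bounds, $\beta$ extends to an entire function that is uniformly bounded within distance $1$ of $[0,\infty)$.
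Thus $|m_{t'}-m_t|+|\sigma_{t'}^2-\sigma_t^2|\le C|t'-t|$ for complex $|t'-t|\le1$.
Let $|x_i'-x_i|\le r\sigma_t$ and $|t'-t|\le r\sigma_t^2$ with $r$ small.
Writing $y_i=(x_i-m_tu_i)/\sigma_t$, we have
\[
E'=\frac{\sigma_t^2}{2\sigma_{t'}^2}\sum_i(y_i+e_i)^2,\qquad |e_i|\le Cr,\qquad\Bigl|\frac{\sigma_t^2}{\sigma_{t'}^2}-1\Bigr|\le Cr .
\]
Hence $|E'-E|\le\epsilon(1+E)$ with $\epsilon=Cr<1$.
Jensen's inequality gives $\int e^{-(1-\epsilon)E}p\le Z_p^{1-\epsilon}$, so
\[
|Z_p'-Z_p|\le\int e^{-E}\bigl(e^{\epsilon(1+E)}-1\bigr)p\le\bigl(e^{\epsilon(1+\Lambda)}-1\bigr)Z_p .
\]
For $r=2c/\Lambda$ and small $c$, the right side is at most $Z_p/2$.
Then $\log(Z_p'/Z_p)$ is holomorphic and bounded by $1$.
Cauchy's estimate on the polydisc with half the radii proves the claim.

(b) We have $(m_t-m_{t'})^2\le(1-m_{t'})^2\le\sigma_{t'}^2$ and $\sigma_t\le\sigma_{t'}$, so $E'\le2E+d$.
Jensen's inequality gives $Z_p'\ge e^{-d}Z_p^2$.
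\end{proof}

Fix a coordinate $j$, and write $F=a_nh_j$ and $k=k_j$.
For large $C_G$, both $|F|$ and $|\Delta^{(j)}|$ are at most $\bar H$ on $Q_n$.
Define
\[
\calS_\Lambda=\{(x,t)\in Q_n:Z_{p_{0,\ell}}(x,t)\ge e^{-\Lambda}\}.
\]

\begin{lemma}[Late-time network]
\label{lem:late}
Let $1\le\Lambda\asymp\log n$ and $\Tmin\le T<\Tmax$.
Some network $f$ with budget $1+T^{-k/2}$ satisfies $|f-F|\le\eta+3n^{-2}$ on $\calS_\Lambda\cap\{t\ge T\}$.
\end{lemma}

\begin{proof}
\emph{Grids.}
Let $x_{\mathcal I}$, with $|\mathcal I|=k$, contain the spatial variables of $F$.
For a small constant $c_1$, put $t_0=T$ and $t_{i+1}=t_i+c_1(t_i\wedge1)/\Lambda$, and stop at the first $t_I\ge\Tmax$.
By \eqref{eq:window}, $I=O(\log^2n)$.
Set $t_{-1}=t_0$ and $t_{I+1}=t_I$.
For $0\le i\le I$, consider the slab $[-R_n,R_n]^k\times[t_{i-1},t_{i+1}]$.
Give it a grid with one cell in time and with spatial mesh within a factor two of $c_1\sqrt{T\wedge1}/\Lambda$.
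This grid has at most $(1+T^{-k/2})\polylog(n)$ nodes.

\emph{Polynomials.}
Call a node $y$ active if $w_y(x^0_{\mathcal I},t^0)>0$ for some $(x^0,t^0)\in\calS_\Lambda$ with $t^0\in[t_{i-1},t_{i+1}]$.
For an active node, fix one such point and freeze the remaining variables:
\[
f_y(x_{\mathcal I},t)=\Delta^{(j)}(x_{\mathcal I},x^0_{\mathcal I^c},t).
\]
By Assumption~\ref{as:offset}, $|f_y-F|\le\eta$ on the part of the slab with $t\le\Tmax$.
Overlap gives $Z_{p_0}(x^0,t^0)\ge e^{-\Lambda}/\bar\kappa$, so Lemma~\ref{lem:holo}(a) applies to both scores.
Moreover, $\sigma_{t^0}^2\asymp t_i\wedge1\ge T\wedge1$.
If $c_1$ is small, then in grid coordinates $f_y$ is holomorphic on the polydisc of radius $4(k+1)$ about $(x^0_{\mathcal I},t^0)$.
It is bounded there by some $1\le B\le n^{O(1)}$.

There are at most $(k+1)^r$ multi-indices of order $r$.
By Cauchy's estimate, the Taylor coefficients of order $r$ thus have absolute sum at most $B4^{-r}$.
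Points with $w_y>0$ are within $2$ of the center in every grid coordinate.
At these points, the Taylor polynomial $\mathsf p_y$ of degree $J=\lceil\log_2(Bn^2)\rceil$ is within $B2^{-J}\le n^{-2}$ of $f_y$.
The node $y$ is within $1$ of the center, so the coefficients of $\mathsf p_y$ about $y$ are at most $\sum_rB4^{-r}2^r=2B$.
For inactive nodes, put $\mathsf p_y=0$.

\emph{Assembly.}
At a point of $\calS_\Lambda$, every node with positive weight is active.
Lemma~\ref{lem:glue} therefore gives a network $f_i$ with $|f_i-F|\le\eta+2n^{-2}$ on $\calS_\Lambda\cap\{t_{i-1}\le t\le t_{i+1}\}$.
Clipping $f_i$ at $\sup_{Q_n}|F|$ preserves this bound.
Multiply $f_i$ by the piecewise linear hat function of the time node $t_i$, and sum over $i$.
The hats sum to one on $[T,\Tmax]$, and the multiplications can be carried out with total error $n^{-2}$.
\end{proof}

\subsection{Early times and combination of the stages}

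\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We treat one coordinate and run the $d$ resulting networks in parallel.
If $h_j=0$, the zero network has error at most $\eta$ on $Q_n$, and only the last step below is needed.
Otherwise put
\[
q=q_j,\qquad r=\lceil q\rceil,\qquad T=\frac{c_0}{2r}N^{-2/k},\qquad \Lambda=(1+\kappa_0d/2)\log(en).
\]
Let $f_{\rm late}$ be the network of Lemma~\ref{lem:late} for the level $2\Lambda+d$ and the starting time $T\vee\Tmin$.
It has budget $N$.
If $T\le\Tmin$, we take $f=f_{\rm late}$, which satisfies \eqref{eq:good} below.
Suppose now that $T>\Tmin$.

\emph{Extrapolation.}
Let $l_1,\dots,l_r$ be the Lagrange polynomials of degree $r-1$ for the nodes $1,\dots,r$.
For $t\le2T$, consider
\begin{equation}
\sum_{i=1}^rl_i\Bigl(\frac t{2T}\Bigr)f_{\rm late}(x,2iT).
\label{eq:extrap}
\end{equation}
The times $2iT$ lie in the learning interval because $2rT\le c_0\le\Tmax$.
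If $(x,t)\in\calS_\Lambda$, Lemma~\ref{lem:holo}(b) gives $(x,2iT)\in\calS_{2\Lambda+d}$.
The $l_i$ are bounded on $[0,1]$, so replacing $f_{\rm late}$ by $F$ changes \eqref{eq:extrap} by at most $C(\eta+n^{-2})$.

Every constituent is $C^q$ with $q\ge1$.
By the chain rule, $\partial_t^{r-1}F(x,\cdot)$ is H\"older with exponent $q-r+1$ and constant $Ca_n$.
Thus $F(x,\cdot)$ is within $Ca_nT^q$ of a polynomial of degree $r-1$ on $[0,2rT]$.
Lagrange interpolation reproduces that polynomial.
It follows that \eqref{eq:extrap} is within $C(a_nT^q+\eta+n^{-2})$ of $F(x,t)$.
A network with budget $N$ computes \eqref{eq:extrap} at these points up to $n^{-2}$.

\emph{Blending.}
Let $f_{\rm early}$ be this network if $2q/k\ge\lambda_j$.
Otherwise let it be $a_n$ times the network of Lemma~\ref{lem:comp}.
In both cases,
\[
|f_{\rm early}-F|\le\polylog(n)\bigl(N^{-\max\{\lambda_j,2q/k\}}+\eta+n^{-2}\bigr)
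\quad\text{on }\calS_\Lambda\cap\{t\le2T\}.
\]
Clip both networks at $\sup_{Q_n}|F|$.
Let $\iota(t)$ be the ramp that equals $0$ for $t\le T$ and $1$ for $t\ge2T$, and let $f$ compute $(1-\iota)f_{\rm early}+\iota f_{\rm late}$ up to $n^{-2}$.
The early network is used for a time of at most $2T\le CN^{-2/k}$, and $\Tmax=O(\log n)$. Hence
\begin{equation}
\iint_{\calS_\Lambda}|f-\Delta^{(j)}|^2p_{t,\ell}\dd x\dd t
\le\polylog(n)\bigl(N^{-2\theta}+\eta^2+n^{-4}\bigr).
\label{eq:good}
\end{equation}

\emph{The remaining region.}
Apply the input and output clamps of $\calG(N)$.
They do not increase the error on $Q_n$.
On $Q_n\setminus\calS_\Lambda$, the error is at most $2\bar H$ and $p_{t,\ell}\le Cn^{\kappa_0d/2}e^{-\Lambda}\le C/n$.
Since $Q_n$ has polylogarithmic volume, this set contributes $\polylog(n)/n$.
For $\|x\|_\infty>R_n$, the error is at most $\bar H+Cn^{\kappa_0}$ by \eqref{eq:crude}.
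At each time this event has probability at most $2dn^{-C_R^2/2}\le2dn^{-2\kappa_0-1}$, so it also contributes $\polylog(n)/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A network in $\calG(N)$ has $V\le N\polylog(n)$ coefficients.
Its input is clamped, and each of its $O(\log^2n)$ layers multiplies norms by at most $n^{O(1)}$.
The map from coefficients to functions is therefore Lipschitz in the supremum norm with constant $\exp\{O(\log^3n)\}$.
Rounding the coefficients verifies the entropy condition of Proposition~\ref{prop:oracle} with $\log A_0=O(\log^3n)$.
By Theorem~\ref{thm:approx}, the offset contribution is at most
\[
\polylog(n/\delta)\bigl(N^{-2\theta}+\eta^2+n^{-1}+N/n_\ell\bigr).
\]
For the stated $N$, each term in parentheses is $O(n_\ell^{-2\theta/(2\theta+1)})$.
\end{proof}

\section{Lower bounds for exact compositions}
\label{app:lower}

Let $\bar p=2^{-d}\one_{[-1,1]^d}$, with noised versions $\bar p_t$.
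We perturb it by smooth functions $\psi$ of the first $k$ coordinates, supported in $[-\frac12,\frac12]^k$.
For scalar $x$, let $\varpi(u\mid x,t)$ be the probability density on $[-1,1]$ proportional to $\exp\{-(x-m_tu)^2/(2\sigma_t^2)\}$.
Define
\[
\sfT\psi(x,t)=\int\psi(u)\prod_{j=1}^k\varpi(u_j\mid x_j,t)\dd u .
\]
If $\int\psi=0$ and $|\psi|\le1/2$, then $\bar p(1+\psi)$ is a density with noised version $\bar p_t(1+\sfT\psi)$.
The pair $(p_0,p_{0,\ell})=(\bar p,\bar p(1+\psi))$ satisfies Assumption~\ref{as:pooled}, and
\begin{equation}
\Delta=\frac{\nabla_x\sfT\psi}{1+\sfT\psi},\qquad |\sfT\psi|\le\tfrac12 .
\label{eq:offset}
\end{equation}
This offset depends only on $(x_1,\dots,x_k,t)$, and its coordinates $j>k$ vanish.

\subsection{Derivative bounds}

The next lemma follows the collar argument of \citet[Proposition~2]{ymp2026}.
We need a form that is linear in $\psi$ and uniform in $(x,t)$.

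\begin{lemma}[Parabolic derivative bounds]
\label{lem:deriv}
For $t\ge1$ and $|u|\le1/2$, each partial derivative of $\varpi$ in $(u,x,t)$, including the one of order zero, is uniformly bounded.
Moreover, for all $\gamma$ and $l$,
\[
\sup_{x\in\R^k,\ t>0}|\partial_x^\gamma\partial_t^l\sfT\psi|\le C_{\gamma,l}\max_{|\alpha|\le|\gamma|+2l}\|\partial^\alpha\psi\|_\infty .
\]
\end{lemma}

\begin{proof}
\emph{Times $t\ge1$.}
Here $\varpi\propto\exp\{yu-u^2/(2v_t)\}$ with $y=xm_t/\sigma_t^2$.
The functions $1/v_t$ and $m_t/\sigma_t^2$ are bounded, and each of their derivatives is bounded by a constant multiple of the function itself.
Every derivative of $\varpi$ is thus at most $C(1+|y|)^C\varpi$.
The normalizing integral is at least $ce^{3|y|/4}$, so $\varpi\le Ce^{-|y|/4}$ for $|u|\le1/2$.
This proves the first claim, and also the second for $t\ge1$.

\emph{Times $t\le1$.}
Put $z=x/m_t$, $v=v_t\le v_1$, and let $D=P_v\one_{[-1,1]}$ and $D_0=P_v\one_{[-1/2,1/2]}$ in one dimension.
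Then $\sfT\psi=P_v\psi(z)/\prod_jD(z_j)$, and
\[
\nabla_x=m_t^{-1}\nabla_z,\qquad
\partial_t=\beta_t\,z\cdot\nabla_z+2\beta_tm_t^{-2}\partial_v,\qquad
\partial_vP_v\psi=\tfrac12P_v\textstyle\sum_j\partial_j^2\psi .
\]
Hence $\partial_x^\gamma\partial_t^l\sfT\psi$ is a finite sum, with bounded coefficients, of terms
\[
P_v(\partial^\alpha\psi)(z)\prod_jz_j^{e_j}\,\partial^{\mu_j}(1/D)(z_j),\qquad|\alpha|\le|\gamma|+2l,
\]
where $\partial^{\mu_j}$ acts on $(z_j,v)$.
We have $|P_v\partial^\alpha\psi|\le\|\partial^\alpha\psi\|_\infty\prod_jD_0(z_j)$.
It therefore suffices to bound $D_0|z|^e|\partial^\mu(1/D)|$ for scalar $z$, and by symmetry for $z\ge0$.

If $z\le3/4$, then $D\ge c$.
All derivatives of $D=1-\int_{|u|>1}\varphi_v(z-u)\dd u$ are bounded, because $|z-u|\ge1/4$ in this integral.
If $z\ge3/4$, differentiating the kernel gives $|\partial^\mu D|\le C(1+z/v)^CD$, and hence $z^e|\partial^\mu(1/D)|\le C(1+z/v)^C/D$.
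For $|u|\le1/2$,
\[
(z-u)^2-(z-u-\tfrac14)^2\ge\tfrac14(2z-\tfrac54)\ge z/12 .
\]
Shifting $u$ by $1/4$ thus yields $D_0\le e^{-z/(24v)}D$, which absorbs the polynomial factor.
\end{proof}

\subsection{Reduction to testing}

\begin{lemma}[Testing bound]
\label{lem:test}
There is a constant $c_*>0$ with the following property.
Let $\Tmin\le1\le\Tmax$ and $N\ge64$.
Let $\Phi_1,\dots,\Phi_N$ be translates of a smooth $\Phi\ne0$ on $\R^k$, with disjoint supports in $[-\frac12,\frac12]^k$.
Assume that $\int\Phi=0$, $|\Phi|\le1/2$, and
\[
\operatorname{diam}\operatorname{supp}\Phi\le c_*,\qquad
\Tmin\|\nabla\Phi\|_2^2\le c_*\|\Phi\|_2^2,\qquad
n'\|\Phi\|_2^2\le c_* .
\]
For $\omega\in\{0,1\}^N$, let the target be $p^\omega=\bar p(1+\psi_\omega)$, where $\psi_\omega=\sum_i\omega_i\Phi_i$.
Suppose the data are $n'$ i.i.d.\ draws from $p^\omega$, together with independent variables whose law does not involve $\omega$.
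Then all estimators $\widehat f$ and $\widehat P$ satisfy
\[
\max_\omega\Pp_\omega\bigl(\calR_\ell(\widehat f)\ge cN\|\Phi\|_2^2\bigr)\ge\tfrac12,\qquad
\max_\omega\Pp_\omega\bigl(\TV(\widehat P,p^\omega)\ge cN\|\Phi\|_1\bigr)\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
\emph{Information.}
The Varshamov--Gilbert bound gives at least $2^{N/8}$ strings at pairwise Hamming distance at least $N/8$ \citep[Lemma~2.9]{tsybakov2009}.
For two of them, put $\psi=\psi_\omega-\psi_{\omega'}$.
Bounding relative entropy by the $\chi^2$ divergence gives $\KL(p^\omega\|p^{\omega'})\le\|\psi\|_2^2\le N\|\Phi\|_2^2$.
By Fano's inequality, every test among these strings has maximal error probability at least $1-8c_*/\log2-8/N\ge1/2$.

\emph{Separation.}
Let $\mathcal K(t)=\KL(p_t^\omega\|p_t^{\omega'})$, and write $s_t^\omega$ for the scores.
The relative de Bruijn identity \citep[Theorem~1]{lyu2009}, after the time change $v=v_t$, states that
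\[
\mathcal K(\Tmin)-\mathcal K(1)=\int_{\Tmin}^1\beta_t\int\|s_t^\omega-s_t^{\omega'}\|_2^2\,p_t^\omega\dd x\dd t .
\]
Only the first $k$ coordinates affect $\mathcal K$.
After rescaling by $m_t$, their two densities are bounded by $1$ and differ by $2^{-k}P_{v_t}\psi$.
Relative entropy dominates the squared Hellinger distance, and Plancherel's theorem gives $\|P_v\psi-\psi\|_2\le\sqrt v\|\nabla\psi\|_2$.
Since $v_{\Tmin}\le C\Tmin$ and the supports are disjoint,
\[
\mathcal K(\Tmin)\ge c\|P_{v_{\Tmin}}\psi\|_2^2\ge c(1-C\sqrt{c_*})^2\|\psi\|_2^2 .
\]
At time $1$, the posterior density is uniformly Lipschitz on $[-\frac12,\frac12]^k$ by Lemma~\ref{lem:deriv}.
Each $\Phi_i$ has integral zero, so $|\sfT\psi(x,1)|\le Cc_*\|\psi\|_1\le Cc_*\|\psi\|_2$.
The $\chi^2$ bound then gives $\mathcal K(1)\le Cc_*^2\|\psi\|_2^2$.

All the $p_t^\omega$ lie between $\bar p_t/2$ and $3\bar p_t/2$.
For small $c_*$, the scores thus have pairwise squared distance at least $cN\|\Phi\|_2^2$ in $L^2(\bar p_t\dd x\dd t)$.
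The risk is at least half the squared distance in this space.
Also $\TV(p^\omega,p^{\omega'})\ge2^{-k-4}N\|\Phi\|_1$.
Applying Fano's bound to the nearest-neighbor test proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i) and (ii)]
Fix a smooth odd $\Phi_0\ne0$ supported in $(-\frac12,\frac12)^k$ with $|\Phi_0|\le1$.
For $s>0$ and $n_\ell\le n'\le2n$, set
\[
b=1/\lceil(n')^{1/(2s+k)}\rceil,\qquad \Phi=c_2b^s\Phi_0(\cdot/b),\qquad N=b^{-k},
\]
and place one translate in each subcube of side $b$.
Here $n'\|\Phi\|_2^2\le c_2^2$ and $\Tmin b^{-2}\to0$.
For small $c_2$ and large $n_\ell$, Lemma~\ref{lem:test} applies with $N\|\Phi\|_2^2\asymp b^{2s}$ and $N\|\Phi\|_1\asymp b^s$.
We also have $\|\partial^\alpha\psi_\omega\|_\infty\le Cb^{s-|\alpha|}$.
It remains to check membership in $\mathcal M$.

(i) Use this construction in dimension $d$, with $s=s_0$, $n'=n+n_\ell$ and $p_0=p_{0,\ell}=p^\omega$.
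The offset is zero, and the density is constant near the boundary.
For an integer $r>s_0$, the $r$th modulus of smoothness of $\psi_\omega$ at scale $u$ is at most $Cb^{s_0}\min\{1,(u/b)^r\}$ in every $L^p$.
The Besov norms are therefore uniformly bounded.

(ii) Take $s=2q+1$, $n'=n_\ell$, $p_0=\bar p$ and $p_{0,\ell}=p^\omega$.
By Lemma~\ref{lem:deriv}, a derivative of total order $r$ in $(x,t)$ is at most $Cb^{-2r}$ for $\sfT\psi_\omega$, and at most $Cb^{2q-2r}$ for $\nabla_x\sfT\psi_\omega$.
By \eqref{eq:offset} and the Leibniz rule, it is at most $Cb^{2q-2r}$ for $\Delta$.
Now \eqref{eq:interp} with $\Xi=b^{-2}$ shows that each $\Delta^{(j)}$ extends to $\R^{k+1}$ with bounded $C^q$ norm.
It is thus a single constituent of arity $K\ge k+1$, and Assumption~\ref{as:offset} holds with $a_n=1$ and $\eta=0$.
\end{proof}

\paragraph{Mixture membership.}
The pair $(\bar p,p^\omega)$ arises from two groups for any prevalence $\pi_\ell\le1/2$.
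The second group has density $\bar p\{1-\pi_\ell\psi_\omega/(1-\pi_\ell)\}$.

\section{Lower bound for deep compositions}
\label{app:deep}

We prove Theorem~\ref{thm:lower}(iii) with $p_0=\bar p$.
We first build perturbations that decay before they spread, and then represent their offsets by compositions.
Put $L=\log n$ and $\nu=\max\{k/K,2q'\}$, so that $\vartheta=(q\nu+1)/k$.
Let $S$ be the least integer with $2^{S(2q\nu+2+k)}\ge n_\ell$, and set
\begin{equation}
b=\frac{2^{-S}}{64S},\qquad w=\frac b{2L},\qquad \xi=\frac{2L}w=256L^2S2^S,\qquad
\varrho=\xi^{-\nu},\qquad \epsilon=\frac{\varrho^q}\xi .
\label{eq:scales}
\end{equation}

\subsection{Wave packets}

To a binary string $(i_1,\dots,i_S)$, assign the center and cell
\[
a=\frac1{4S}\sum_{s=1}^Si_s2^{-s}(S+1-s)\in[0,\tfrac14],\qquad I_a=[a-6b,a+6b].
\]
If two strings first differ at position $s$, their centers differ by at least
\[
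\frac{2^{-s}(S+1-s)-2^{-s}(S-s)}{4S}=\frac{2^{-s}}{4S}.
\]
Their cells are then separated by at least $2^{-s}/(16S)$.
Let $\mathcal A$ be the set of all $2^S$ centers.

Fix a smooth even $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes off $[-2,2]$.
Define
\[
\phi(u)=\chi(2u/b)\,e^{-u^2/(2w^2)}\sin(\xi u).
\]
This function is odd and supported in $[-b,b]$.
It satisfies $|\phi|\le1$, $|\phi^{(r)}|\le C_r\xi^r$, $\|\phi\|_2^2\asymp\|\phi\|_1\asymp w$ and $\|\phi'\|_2\le C\xi\|\phi\|_2$.
For $\mathbf a\in\mathcal A^k$, put
\begin{equation}
\Phi_{\mathbf a}(u)=\epsilon\prod_{j=1}^k\phi(u_j-a_j),\qquad
\psi_\omega=\sum_{\mathbf a}\omega_{\mathbf a}\Phi_{\mathbf a},\qquad N=2^{Sk}.
\label{eq:packets}
\end{equation}
With $H_a(x,t)=\int\phi(u-a)\varpi(u\mid x,t)\dd u$, we have $\sfT\psi_\omega=\epsilon\sum_{\mathbf a}\omega_{\mathbf a}\prod_jH_{a_j}(x_j,t)$.

\begin{lemma}[Localization at all times]
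\label{lem:local}
If $|x-a|\ge3b$ and $t>0$, then $|H_a|+|\partial_xH_a|\le Cw^{-3}e^{-L^2/2}$.
\end{lemma}

\begin{proof}
Write $z=x/m_t$ and $v=v_t$, so that $\varpi(u)\propto e^{-(u-z)^2/(2v)}$.
For $|u|,|s|\le1/2$, we have $\varpi(u+s)+\varpi(u-s)\ge2\varpi(u)e^{-s^2/(2v)}$.
Integrating over $0\le s\le1/2$ gives $\varpi(u)\le C(1+v^{-1/2})$ for $|u|\le1/2$.
If $\bar u$ is the mean of $\varpi$, then
\[
\partial_x\varpi(u)=\frac{m_t}{\sigma_t^2}(u-\bar u)\varpi(u),\qquad \frac{m_t}{\sigma_t^2}\le1+\frac1v .
\]

\emph{Case $v\le w^2$.}
Here $1-m_t\le v\le b$, so $|z-a|\ge|x-m_ta|\ge2b$.
For $|u-a|\le b$, move $u$ a distance $b$ toward $z$ and call the result $u'$.
Then $|u'|\le1/2$ and $(z-u)^2-(z-u')^2\ge b^2$, so $\varpi(u)\le Cv^{-1/2}e^{-b^2/(2v)}$.
Consequently $|H_a|+|\partial_xH_a|\le Cv^{-3/2}e^{-b^2/(2v)}$.
The right side increases on $0<v\le w^2\le b^2/3$ and equals $Cw^{-3}e^{-2L^2}$ at $v=w^2$.

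\emph{Case $v\ge w^2$.}
Now $\varpi\le C/w$ on $[-\frac12,\frac12]$, and $m_t/\sigma_t^2\le2w^{-2}$.
The region $|u-a|\ge Lw$ contributes at most $Cw^{-3}e^{-L^2/2}$.
On $|u-a|\le Lw=b/2$, the cutoff equals one.
This part of $H_a$ is the imaginary part of the integral of the entire function
\[
e^{-(u-a)^2/(2w^2)+\mathrm i\xi(u-a)}\varpi(u),
\]
where $\varpi$ is continued as a Gaussian.
At $u+\mathrm iy$, with $u$ real and $0\le y\le Lw$, its modulus is at most
\[
\varpi(u)\exp\Bigl\{-\frac{(u-a)^2}{2w^2}+\frac{y^2}{w^2}-\frac{2Ly}w\Bigr\}.
\]
Move the segment of integration up to height $Lw$.
The exponential is at most $e^{-L^2}$ on the top side and at most $e^{-L^2/2}$ on the two vertical sides.
For $\partial_xH_a$, the additional entire factor $(m_t/\sigma_t^2)(u-\bar u)$ is at most $6w^{-2}$ in modulus on the contour.
\end{proof}

Let $\chi_a(x)=\chi((x-a)/(3b))$, which is supported in $I_a$.
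Define two functions of a scalar $x$ and of $t>0$:
\[
W_0=\sum_{a\in\mathcal A}\chi_aH_a,\qquad W_1=\xi^{-1}\sum_{a\in\mathcal A}\chi_a\,\partial_xH_a .
\]
Both vanish outside the cells, and $|W_0|\le1$.
By Lemma~\ref{lem:deriv}, their derivatives of total order $r$ are at most $C\xi^{2r}$.
In particular, both are bounded by a constant $B\ge1$, and \eqref{eq:interp} gives
\begin{equation}
\|\varrho W_0\|_{C^{q'}}+\|\varrho W_1\|_{C^{q'}}\le C\varrho\,\xi^{2q'}\le C .
\label{eq:W}
\end{equation}
Put $\omega(x)=\omega_{\mathbf a}$ if $x_j\in I_{a_j}$ for all $j\in[k]$, and $\omega(x)=0$ if some $x_j$ lies in no cell.
For $i\in[k]$, set
\[
U_0=\epsilon\,\omega(x)\prod_{j}W_0(x_j,t),\qquad
U_i=\epsilon\xi\,\omega(x)\,W_1(x_i,t)\prod_{j\ne i}W_0(x_j,t).
\]
These arise from $\sfT\psi_\omega$ and $\partial_i\sfT\psi_\omega$ by multiplying the $j$th factor of each summand by $\chi_{a_j}$.
By Lemma~\ref{lem:local}, this changes them by at most $CN\xi w^{-3}e^{-L^2/2}=n^{O(1)-(\log n)/2}$.
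Since $|U_0|\le\epsilon\le1/2$ and $|U_i|\le B$, equation \eqref{eq:offset} gives, for large $n$,
\begin{equation}
\sup_{x,\ t>0}\Bigl|\Delta^{(i)}-\frac{U_i}{1+U_0}\Bigr|\le n^{-A}.
\label{eq:tolerance}
\end{equation}

\subsection{Representation by constituents of low arity}

\begin{lemma}[Exact representation of the localized offset]
\label{lem:represent}
If $C_H$ is a sufficiently large constant, then for every $\omega$ and $i\in[k]$ the function $U_i/(1+U_0)$ agrees on $\{t>0\}$ with a member of $\calH(2k+2,\calP)$ that depends only on $(x_1,\dots,x_k,t)$.
\end{lemma}

\begin{proof}
\emph{Addresses.}
Let $e_1,\dots,e_K$ be the standard basis of $\R^K$, and put $p(s,j)=(S-s)k+j-1$.
For a center $a$ with digits $(i_s)$, define
\[
\mathsf c_j(a)=\sum_{s=1}^Si_s\,2^{\lfloor p(s,j)/K\rfloor}\,e_{1+(p(s,j)\bmod K)},\qquad
\mathsf c(\mathbf a)=\sum_{j=1}^k\mathsf c_j(a_j)\in\mathbb Z^K .
\]
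Each of the $Sk$ digits occupies its own binary position in one coordinate, so $\mathsf c$ is injective.
If $a$ and $a'$ first differ at position $s$, then $\|\mathsf c_j(a)-\mathsf c_j(a')\|_\infty\le C2^{(S-s)k/K}$.

Let $\Psi_j:\R\to\R^K$ equal $\mathsf c_j(a)$ on $I_a$.
Join neighboring cells by rescaled copies of one smooth step that is flat at both ends, and keep $\Psi_j$ constant beyond the outermost cells.
Consider neighboring cells whose strings first differ at position $s$.
Their gap has length at least $2^{-s}/(16S)$.
Since $k/K\le\nu$ and $q'\le\nu$, the step across this gap has $C^{q'}$ norm at most
\[
C2^{(S-s)k/K}(S2^s)^{q'}\le C(S2^S)^\nu\le C/\varrho .
\]
The values of $\Psi_j$ obey the same bound.
All derivatives vanish on the cells, so the global H\"older seminorm is at most twice the largest seminorm over a gap.
Therefore
\begin{equation}
\|\varrho\Psi_j\|_{C^{q'}}\le C .
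\label{eq:Psi}
\end{equation}

\emph{Storage.}
Put $c_3=1/(4kB)$.
Fix a smooth $G$ supported in $(-\frac12,\frac12)^K$ with $G(y)=(y_1/c_3)^k/k!$ on $[-\frac14,\frac14]^K$.
Define
\[
g_\omega(y)=\varrho^q\sum_{\mathbf a}\omega_{\mathbf a}\,G\bigl(y/\varrho-\mathsf c(\mathbf a)\bigr).
\]
The summands have disjoint supports, so \eqref{eq:interp} gives $\|g_\omega\|_{C^q}\le C$.
Thus $g_\omega$ is a constituent of type $(q,K)$.

\emph{Retrieval.}
For each $j\in[k]$, let $V_j$ be either $W_0(x_j,t)$ or $W_1(x_j,t)$.
For $J\subseteq[k]$, set
\begin{equation}
Y_J=\sum_{j=1}^k\varrho\bigl[\Psi_j(x_j)+c_3\one\{j\in J\}V_j\,e_1\bigr].
\label{eq:Y}
\end{equation}
We claim that, for all $x$ and all $t>0$,
\begin{equation}
\sum_{J\subseteq[k]}(-1)^{k-|J|}g_\omega(Y_J)=\varrho^q\,\omega(x)\prod_{j=1}^kV_j .
\label{eq:polar}
\end{equation}
If some $x_j$ lies in no cell, then $V_j=0$.
The terms for $J$ and $J\cup\{j\}$ then cancel, and both sides vanish.
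Otherwise $x_j\in I_{a_j}$ for every $j$.
Since $|c_3\sum_{j\in J}V_j|\le1/4$,
\[
g_\omega(Y_J)=\frac{\varrho^q\omega_{\mathbf a}}{k!}\Bigl(\sum_{j\in J}V_j\Bigr)^k .
\]
The alternating sum keeps only the monomial containing every $V_j$, whose coefficient in the power is $k!$.
This proves \eqref{eq:polar}.

As $\varrho^q=\epsilon\xi$, using $W_0$ in every position gives $\xi U_0$.
Using $W_1$ in position $i$ and $W_0$ elsewhere gives $U_i$.

\emph{Depth and norms.}
By \eqref{eq:W} and \eqref{eq:Psi}, each coordinate of each summand in \eqref{eq:Y} is a function of $(x_j,t)$ with bounded $C^{q'}$ norm.
These functions form the first layer.
Summing over $j$ takes $k-1$ layers, and applying $g_\omega$ takes one.
The signed sum in \eqref{eq:polar} takes $k$ layers of binary sums or differences.
The last layer applies $(y_1,y_2)\mapsto y_1/(1+y_2/\xi)$ to $(U_i,\xi U_0)\in[-B,B]\times[-1,1]$.

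All intermediate values are bounded by a constant.
After multiplication by fixed cutoffs, the sums, the differences and the final quotient have bounded $C^{q'}$ norms.
Every function used other than $g_\omega$ has at most two inputs, and so is a constituent of type $(q',K')$.
The total depth is $2k+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
By \eqref{eq:tolerance} and Lemma~\ref{lem:represent}, each pair $(\bar p,\bar p(1+\psi_\omega))$ belongs to $\mathcal M$, with $a_n=1$.
We apply Lemma~\ref{lem:test} to \eqref{eq:packets} with $n'=n_\ell$.
By \eqref{eq:scales}, $\epsilon=\xi^{-(q\nu+1)}\le2^{-S(q\nu+1)}$ and $w\le2^{-S}/L$. Hence
\[
n_\ell\|\Phi_{\mathbf a}\|_2^2\le Cn_\ell\,\epsilon^2w^k\le C/L .
\]
Minimality of $S$ gives $2^S\le2n_\ell^{1/(2q\nu+2+k)}\le2n^{1/7}$, so $\Tmin\xi^2\to0$.
The conditions on $N$, on $|\Phi_{\mathbf a}|$ and on the diameter hold once $S$ is large.
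Thus the lemma applies for large $n_\ell$.
Since $2^Sw=1/(128SL)$ and $S=O(\log n)$,
\[
N\|\Phi_{\mathbf a}\|_2^2\asymp\epsilon^2(2^Sw)^k\ge\frac{n_\ell^{-2\vartheta/(2\vartheta+1)}}{\polylog(n)},\qquad
N\|\Phi_{\mathbf a}\|_1\asymp\epsilon(2^Sw)^k\ge\frac{n_\ell^{-\vartheta/(2\vartheta+1)}}{\polylog(n)} .\qedhere
\]
\end{proof}

\section{Proofs of the minimax and total-variation rates}
\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The upper bound is Theorem~\ref{thm:main} with $\delta=1/8$, and Theorem~\ref{thm:lower}(i) supplies the pooled lower bound.
For the offset term, it suffices to find a lower bound whose exponent is at most $\alpha_\star$.
In case (a), part (ii) does so because $\theta\ge(2q_{\min}+1)/k$.
In case (b), part (iii) gives $\vartheta=\lambda+1/k\le\theta$.
In case (c), take both pairs in part (iii) to be the one of largest arity; then $\vartheta=\theta$.

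Now let $M=1$, $\eta=0$ and $k=d$.
The offset is real-analytic in $(x,m_t)\in\R^d\times(0,1)$.
If a coordinate does not depend on $t$ on $Q_n$, it is therefore constant in $m_t$, and it vanishes by \eqref{eq:crude} as $m_t\to0$.
If a coordinate does not depend on $x$ on $Q_n$, it also vanishes.
Otherwise $p_{t,\ell}/p_t$ would grow exponentially along a line, contradicting overlap.

Each nonzero coordinate is thus a single constituent with $K\ge2$ that involves at most $\min\{K-1,d\}$ spatial variables.
Apply Theorem~\ref{thm:approx} with $\calP_j$ equal to that one pair and $k_j=\min\{K-1,d\}$.
There are finitely many such assignments, so one constant $C_G$ serves for all of them.
For each assignment, \eqref{eq:theta} is at least the minimum stated in the corollary.
Balancing as in Theorem~\ref{thm:main} gives the upper bound.
The lower bound is part (ii), applied to the minimizing pair on the submodel with $k=\min\{K-1,d\}$.
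\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
We use Proposition~8 of \citet{ymp2026}, which adapts an argument of \citet{oko2023}.
Suppose the target density is bounded, is supported in $[-1,1]^d$ and has bounded $BV$ norm.
Suppose also that the fitted score is Lipschitz in $x$ and of linear growth, uniformly on the learning interval.
That proposition then gives
\[
\TV(P_{0,\ell},\widehat P_\ell)\le C\bigl(\sqrt{\Tmin}+e^{-\underline\beta\Tmax}\bigr)+\bigl\{\overline\beta\,\calR_\ell(\widehat s_\ell)/2\bigr\}^{1/2}.
\]
Our target is bounded by $\bar\kappa C_0$, and $\widehat s_\ell$ is a projected sum of clamped ReLU networks.
The conditions hold, and Theorem~\ref{thm:main} yields the upper bound.

For the converse, apply the second conclusion of Lemma~\ref{lem:test} to the three families used for Theorem~\ref{thm:lower}.
In each of them $\|\nabla\psi_\omega\|_\infty\le C$, where the pooled family needs $s_0\ge1$.
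Their $BV$ norms are therefore uniformly bounded.
The values of $N\|\Phi\|_1$ computed above are, up to logarithms, the square roots of the corresponding score lower bounds.
\end{proof}

\end{document}
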